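\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\seeapp}[1]{\par\noindent\textbf{Proof:}\ \ See Appendix~\ref{#1}.\hfill$\Box$}

\begin{document}
\title{Optimal Coding for Sparse Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Mitzenmacher and Shrivastava showed that one or two bits per Gaussian projection are enough for estimating similarity, and suggested extending their codes to sparse projections. We determine how far such an extension can go. Suppose there are $k$ projections, each input coordinate enters at most $s$ of them, and each projected value is quantized to $L=2^b$ levels. We prove that the best worst-case mean squared error is $\Theta\big(1/k+1/(Ls)^2\big)$. Thus \textbf{one bit} per projection retains the error $O(1/k)$ of dense projections down to $s\asymp\sqrt k$, and no further. The optimum is attained by a \textbf{pilot coding} scheme whose projections are deliberately dependent. Some dependence is necessary: for well-conditioned matrices, which include the standard sparse constructions, the optimal error has an additional term $1/(L\sqrt{ks})$. For estimators that count collisions, the optimal error is $\Theta(1/s)$, whatever $k$ and $L$ are.
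\end{abstract}

\section{Introduction}

Random projections are commonly made cheaper in two ways. A \textbf{sparse} projection matrix reduces the work per input coordinate~\cite{CCF,LHC,Wein,KN}, and \textbf{coding} each projected value with a few bits reduces the storage~\cite{Charikar,Datar,LMS}. Li, Mitzenmacher and Shrivastava~\cite{LMS} analyzed several codes for dense Gaussian projections. Their Section~7 proposes coding for hashing-based sketches and very sparse projections as future work. In this paper, we find the exact order of the error when the two savings are combined.

Let $u,v\in\mathbb{R}^D$ be unit vectors with similarity $\rho=\langle u,v\rangle$, and let $\mathbf R\in\mathbb{R}^{D\times k}$ be a random matrix. We store
\begin{align}\label{eqn_model}
h(u)=\big(h_1(x_1),\dots,h_k(x_k)\big),\qquad x=u\mathbf R,\qquad h_j:\mathbb R\to\{0,\dots,L-1\}\ \text{nondecreasing},
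\end{align}
where $L=2^b\ge2$. Each $h_j$ is thus a quantizer with at most $L-1$ thresholds. All four codes in~\cite{LMS} have this form once their range is cut off.

For $1\le s\le k$, a \textbf{$(k,s,L)$-scheme} consists of a random matrix $\mathbf R$ with at most $s$ nonzeros in each row, random codes $h_j$, and an estimator $\hat\rho$. The estimator may be any function of $h(u)$, $h(v)$ and the random choices, which we call the seed. The seed is independent of the data. The error of a scheme is
\begin{align}\notag
\Err=\sup_{\|u\|=\|v\|=1}\E(\hat\rho-\rho)^2 .
\end{align}
The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

The two extreme cases are well understood. Signs of dense Gaussian projections ($s=k$, $L=2$) give $\Err\le\pi^2/(4k)$. The uncoded count-sketch ($s=1$, $L=\infty$) gives $\Err\le2/k$. The difficulty in between is one of scale. A sparse projection of a unit vector is usually small, but it is large when it meets a large coordinate, and the thresholds are fixed before we know which case occurs.

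\subsection{Pilot Coding}

Hash the coordinates into buckets, and take several random $\pm1$ projections $x_1,x_2,\dots$ of each bucket. If the bucket holds one large coordinate, each $x_j$ equals plus or minus that coordinate, plus a small remainder. Now take one more projection $z$ of the same bucket, the \textbf{pilot}. In one of $x_j-z$ and $x_j+z$ the large coordinate cancels exactly. Both are themselves sparse projections, and the one with the cancellation can be coded with a few thresholds. Only $z$ needs many thresholds, and their cost is shared by all the $x_j$.

Section~\ref{sec_pilot} develops this idea into an unbiased estimator that works for all unit vectors and loses no logarithmic factor.

\subsection{Advantages over Standard Sparse Designs}

Let $\lambda(\mathbf R)$ be the largest $\lambda\in[0,1]$ with $\mathbf R^\top\mathbf R\succeq\lambda\,\diag(\mathbf R^\top\mathbf R)$. We call a scheme \textbf{well-conditioned} if $\lambda(\mathbf R)\ge1/3$ with probability at least $1/2$. The count-sketch has $\lambda=1$. If the rows are i.i.d.\ with centered uncorrelated entries, as in~\cite{LHC,KN}, then $\lambda\to1$ as $D\to\infty$.

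We call $\hat\rho$ a \textbf{collision estimator} if, for each seed, it is a nondecreasing function of the number of positions at which $h(u)$ and $h(v)$ agree. All the estimators in~\cite{LMS} are of this kind.

For all $k,s,L$ and all sufficiently large $D$, we prove the following.

\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{l|c|c|c}
Class of schemes & Order of the best $\Err$ & At $L=2$, $s=\sqrt k$ & Theorems\\\hline
Collision estimators & $\frac1s$ & $k^{-1/2}$ & \ref{thm_coll}\\
Well-conditioned & $\frac1k+\frac1{L\sqrt{ks}}+\frac1{(Ls)^2}$ & $k^{-3/4}$ & \ref{thm_lower}, \ref{thm_wc}\\
All schemes & $\frac1k+\frac1{(Ls)^2}$ & $k^{-1}$ & \ref{thm_lower}, \ref{thm_pilot}
\end{tabular}
\end{center}

\noindent Suppose we want to keep the error $O(1/k)$ of dense projections.
\begin{enumerate}
\item Collision estimators need a dense matrix, however many bits they use.
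\item Well-conditioned schemes need $b=\frac12\log_2(k/s)\pm O(1)$ bits. Each fourfold gain in sparsity costs one more bit per projection, even with the best nonlinear estimator.
\item Pilot coding needs only $b=\max\{1,\log_2(\sqrt k/s)\}\pm O(1)$ bits, and no scheme needs fewer.
\end{enumerate}

\subsection{Comparisons with Earlier Work}

The successors of~\cite{LMS}, such as~\cite{LMS2,LS}, improve the estimators but keep Gaussian projections. Ai et al.~\cite{ALPV} showed that large coordinates are the obstacle for one-bit non-Gaussian measurements. Zhang and Saab~\cite{ZS} obtain binary embeddings from a sparse matrix, assuming well-spread vectors and using a quantizer with memory. Kirdey~\cite{Kirdey} applies a clipped scalar quantizer to a standard sparse projection. For the model (\ref{eqn_model}) with one bit and arbitrary unit vectors, we know of no earlier guarantee better than the $O(1/s)$ given by $s$ dense projections. The sparsity lower bounds of Nelson and Nguyen~\cite{NN} concern matrices that preserve Euclidean norms, and do not apply to general estimators.

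Short codes can also be obtained through fast dense transforms~\cite{DS,Smola} or by encoding all the rounded coordinates jointly~\cite{AK}. These methods lie outside (\ref{eqn_model}). Our lower bounds concern sparsity, and are not lower bounds on running time.

Several of our ingredients are borrowed. The random offset is as in~\cite{Datar}, and shifting a non-uniform grid in the quantile domain also appears in~\cite{DASH}. Two independent offsets are used to estimate inner products in~\cite{DS}. Our random choice of levels follows the debiasing method of Rhee and Glynn~\cite{RG}, and coding a difference is the classical idea of predictive coding. The terms $1/k$ and $1/(Ls)^2$ of the lower bound come from standard arguments, in the style of~\cite{PW} and~\cite{TV}. The main new points are that these two terms can be attained together, and that the usual matrices and estimators cannot attain them.

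\subsection{Organization}

Section~\ref{sec_lower} gives the lower bound for general estimators. Section~\ref{sec_wc} matches it for well-conditioned schemes, and Section~\ref{sec_pilot} matches it for all schemes. Section~\ref{sec_coll} treats collision estimators. Sections~\ref{sec_future} and~\ref{sec_concl} list open questions and conclude. The longer proofs are in the appendices.

\section{A Lower Bound for Coded Sparse Projections}\label{sec_lower}

A threshold is informative only when it lies within the noise level of the value being coded. Lemma~\ref{lem_fisher} makes this precise, and leads to the last term in Theorem~\ref{thm_lower}.

\begin{lemma}\label{lem_fisher}
Let $h$ be nondecreasing with at most $L$ values, let $Z\sim N(0,1)$, and let $I(a)$ be the Fisher information about $a$ in $h(a+\sigma Z)$. Then $\int_{\mathbb R}I(a)\,da\le4L/\sigma$.
\end{lemma}
\noindent\textbf{Proof:}\ \ We have $\sigma^2I(a)=\E\big[\E[Z\mid h(a+\sigma Z)]^2\big]$. Let $\sigma d$ be the distance from $a$ to the nearest threshold. The variable $Z1\{|Z|<d\}$ has mean zero and is supported in one cell of the code, so its conditional mean given the code is zero. By Jensen's inequality,
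\begin{align}\notag
\sigma^2I(a)\le\E\big[Z^21\{|Z|\ge d\}\big]\le\sum_{\text{thresholds }t}\E\big[Z^21\{|a-t|\le\sigma|Z|\}\big].
\end{align}
Each summand integrates over $a$ to $2\sigma\E|Z|^3\le4\sigma$.\hfill$\Box$

\begin{theorem}\label{thm_lower}
If $D\ge1000k$, every $(k,s,L)$-scheme satisfies
\begin{align}\notag
\Err\ \gtrsim\ \frac1k+\frac1{(Ls)^2}+\frac{\E\sqrt{\lambda(\mathbf R)}}{L\sqrt{ks}} .
\end{align}
\seeapp{app_lower}
\end{theorem}

\noindent\textbf{Remark:}\ The hard vector has two large coordinates on a dense background, and the hard pairs have $\rho\ge0$. The proof treats each seed separately and uses only that $\mathbf R$ has at most $sD$ nonzeros in total. It therefore also covers very sparse projections~\cite{LHC}, whose rows are sparse only on average.

\section{Optimal Coding for Well-Conditioned Projections}\label{sec_wc}

Both of our constructions use an unbiased quantizer on the whole line. Let $G(p)=p/(1-|p|)$ for $|p|<1$, so that $G'(p)=(1+|G(p)|)^2$. For an integer $N\ge1$, draw an offset $q\sim uniform(0,1)$ and put $p_i=(i+q)/N$. Using the $2N$ thresholds $G(p_i)$, define
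\begin{align}\label{eqn_Q}
Q_N(x)=\frac1N\sum_{i=-N}^{N-1}G'(p_i)\Big(1\{x\ge G(p_i)\}-1\{0\ge G(p_i)\}\Big).
\end{align}

\begin{lemma}\label{lem_Q}
For every $x$, we have $\E Q_N(x)=x$ and $|Q_N(x)-x|\le2(1+|x|)^2/N$.
\end{lemma}
\noindent\textbf{Proof:}\ \ $Q_N(x)$ is a uniformly shifted Riemann sum of mesh $1/N$. Its integrand is $\sgn(x)G'$ between $0$ and $G^{-1}(x)$, and zero elsewhere. This function has integral $x$ and total variation at most $2(1+|x|)^2$.\hfill$\Box$

\begin{lemma}\label{lem_ip}
Let $\hat x,\hat y$ be independent random vectors with means $x,y$ and covariance matrices $\Sigma\preceq\diag(\alpha_j)$ and $\Sigma'\preceq\diag(\beta_j)$. Then $\langle\hat x,\hat y\rangle$ has mean $\langle x,y\rangle$ and variance at most $\sum_j(\alpha_jy_j^2+\beta_jx_j^2+\alpha_j\beta_j)$.
\end{lemma}
\noindent\textbf{Proof:}\ \ The variance equals $y\Sigma y^\top+x\Sigma'x^\top+\mathrm{tr}(\Sigma\Sigma')$, which is monotone in $\Sigma$ and in $\Sigma'$.\hfill$\Box$\\

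We also recall the uncoded sketch~\cite{CCF,Wein}. Assign each coordinate independently to a uniformly random one of $n$ buckets. With independent uniform signs $\xi_{ij}$, put
\begin{align}\label{eqn_sketch}
x_{B,j}=\sum_{i\in B}\xi_{ij}u_i,\qquad y_{B,j}=\sum_{i\in B}\xi_{ij}v_i,\qquad \tilde\rho=\frac1M\sum_B\sum_{j=1}^Mx_{B,j}\,y_{B,j}.
\end{align}
The case $M=1$ is the count-sketch. Expanding the products gives $\E\tilde\rho=\rho$ and
\begin{align}\label{eqn_var0}
\Var(\tilde\rho)=\frac1{nM}\sum_{i\ne i'}\big(u_i^2v_{i'}^2+u_iv_iu_{i'}v_{i'}\big)\le\frac2{nM}.
\end{align}

Applying $Q_N$ with $N=\sqrt n$ to a count-sketch keeps the variance $O(1/n)$. If $L$ is too small to hold the thresholds, we spread them over several copies of each projection. Adding an independent count-sketch to each copy then restores the conditioning.

\begin{theorem}\label{thm_wc}
For all $k,s,L$ and all sufficiently large $D$, there is a well-conditioned $(k,s,L)$-scheme with
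\begin{align}\notag
\Err\ \lesssim\ \frac1k+\frac1{L\sqrt{ks}}+\frac1{(Ls)^2}.
\end{align}
\seeapp{app_wc}
\end{theorem}

\section{The Pilot Coding Scheme}\label{sec_pilot}

One pilot cancels one large coordinate. Buckets with two large coordinates are rare, but they can carry a constant fraction of the variance (\ref{eqn_var0}), so they too must be coded efficiently. We handle them with further pilots, arranged in levels.

The parameters are the number of buckets $n$ and two powers of two, $M=2^m$ and $N$, with
\begin{align}\label{eqn_par}
M\le N,\qquad nM\le N^2 .
\end{align}
We describe one bucket $B$, and write $x_j$ for $x_{B,j}$ in (\ref{eqn_sketch}). With fresh independent signs, form further projections of the same bucket: a base pilot $z$, and $(\ell+1)^2$ pilots for each level $\ell=0,\dots,m-1$. The \textbf{candidates} of level $\ell$ are $0$, followed by the pilots of that level and their negatives in a fixed order. The \textbf{window} of level $\ell$ is $W_\ell=2^\ell/\sqrt n$. We set $\sgn(0)=1$.\\

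\noindent\textbf{Coding.}\ Order $\{1,\dots,M\}$ uniformly at random, and let $J_\ell$ consist of the first $M2^{-\ell}$ indices, for $0\le\ell\le m$. Using independent offsets throughout, record:
\begin{enumerate}
\item The signs of $z,x_1,\dots,x_M$.
\item $Q_N(z)$, the value $Q_{N2^{-\ell}}(z')$ for each pilot $z'$ of each level $\ell$, and $Q_N(x_j)$ for the single $j\in J_m$.
\item For each $\ell<m$, each $j\in J_\ell$ and each candidate $c$ of level $\ell$, the outcomes of
\begin{align}\notag
x_j-c\ge-W_\ell,\qquad x_j-c>W_\ell,\qquad x_j-c\ge t,\qquad\text{with a fresh }t\sim uniform(-W_\ell,W_\ell).
\end{align}
\end{enumerate}
All of this is determined by non-adaptive comparisons of thresholds with linear forms in $u$ that are supported on $B$.\\

\noindent\textbf{Decoding.}\ Let $\ell_j$ be the least $\ell<m$ that has a candidate within distance $W_\ell$ of $x_j$, and let $c_j$ be the first such candidate. Let $\hat c_j$ be its estimate from item~2, with the appropriate sign, or $0$ for the zero candidate. Let $\hat r_j=W_{\ell_j}\sgn(x_j-c_j-t)$, with the offset $t$ of item~3. Then $\hat r_j$ is an unbiased estimate of $x_j-c_j$. If no level has such a candidate, put $\ell_j=m$, $c_j=x_j$, $\hat c_j=Q_N(x_j)$ and $\hat r_j=0$. Finally, with $\epsilon_j=\sgn(x_j)\sgn(z)$ and $\hat z=Q_N(z)$, define
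\begin{align}\label{eqn_xhat}
\hat x_j=\epsilon_j\hat z+w_j\big(\hat r_j+\hat c_j-\epsilon_j\hat z\big),\qquad w_j=2^{\ell_j}\,1\{j\in J_{\ell_j}\}.
\end{align}
Since the sets $J_\ell$ are nested, the record shows whether $j\in J_{\ell_j}$. When this holds, it also determines $\ell_j$, $\hat r_j$ and $\hat c_j$. Hence $\hat x_j$ can be computed from the record.\\

\noindent\textbf{Estimation.}\ Call the ordering and the offsets the \emph{coding randomness}. It is drawn independently for each bucket. Every data vector is coded twice, with the same buckets and signs but independent coding randomness. We compute $\hat x$ from the first record of $u$ and $\hat y$ from the second record of $v$, and return
\begin{align}\notag
\hat\rho=\frac1M\sum_B\sum_{j=1}^M\hat x_{B,j}\,\hat y_{B,j}.
\end{align}

Let $u_B$ be the restriction of $u$ to $B$. For $r=0,1,2$, let $\tau_r$ be the squared norm of $u_B$ after deleting its $r$ entries of largest magnitude. Put
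\begin{align}\notag
\Gamma(u_B)=(1+\kappa)\,\tau_1+\frac{(1+\kappa)^3}n,\qquad\kappa=\sqrt{n\tau_2}.
\end{align}
Note that $\Gamma$ does not involve the largest entry. Lemma~\ref{lem_bucket} bounds the coding error by $\Gamma$, and Lemma~\ref{lem_hash} averages $\Gamma$ over the hashing.

\begin{lemma}\label{lem_bucket}
Given the buckets and the signs, $(\hat x_1,\dots,\hat x_M)$ has mean $(x_1,\dots,x_M)$ and covariance matrix $\preceq\diag(\gamma_j)$. The $\gamma_j$ satisfy $(\E\gamma_j^2)^{1/2}\lesssim\Gamma(u_B)$, where the expectation is over the signs.
\seeapp{app_bucket}
\end{lemma}

\begin{lemma}\label{lem_hash}
For unit vectors $u,v$, we have $\E\sum_B\Gamma(u_B)^2\lesssim1/n$ and $\E\sum_B\Gamma(u_B)\|v_B\|^2\lesssim1/n$.
\seeapp{app_hash}
\end{lemma}

\begin{theorem}\label{thm_pilot}
For all $k,s,L$ and $D$, there is a $(k,s,L)$-scheme with
\begin{align}\notag
\Err\ \lesssim\ \frac1k+\frac1{(Ls)^2}.
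\end{align}
The entries of $\mathbf R$ lie in $\{0,\pm1,\pm2\}$, and the estimator is unbiased once $Ls$ exceeds an absolute constant.
\seeapp{app_pilot}
\end{theorem}

\noindent\textbf{Remark:}\ The median of independent repetitions estimates $\rho$ within $\varepsilon$, with probability $1-\delta$, from $k=O(\varepsilon^{-2}\log\frac1\delta)$ one-bit projections with $s=O(\varepsilon^{-1}\log\frac1\delta)$. These are the parameters of the Kane--Nelson transform~\cite{KN}, which stores a real number for each projection. Unlike that transform, our code is not an embedding into Euclidean space.

\section{Collision Estimators and Comparisons with Pilot Coding}\label{sec_coll}

Pilot coding gives very different weights to different bits. The next result shows that counting agreements cannot replace this weighting, for any matrix and any codes.

\begin{theorem}\label{thm_coll}
There is an absolute constant $C$ such that, for $D>Cs$, every $(k,s,L)$-scheme with a collision estimator has $\Err\gtrsim1/s$. This holds even if the $h_j$ are not monotone.
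\seeapp{app_coll}
\end{theorem}

The bound is attained by the signs of $s$ dense Gaussian projections. If $H$ of them disagree, then $\cos(\pi H/s)$ has error at most $\pi^2\Var(H/s)\le\pi^2/(4s)$. In the worst case, therefore, a collision estimator gains at most a constant factor from the other $k-s$ projections and from any extra bits.\\

\noindent\textbf{Does monotonicity matter in Theorem~\ref{thm_lower}?}\ It does. As in universal quantization~\cite{Bouf}, a non-monotone one-bit code can report any binary digit of the cell index of a fine quantizer. Item~2 of the pilot scheme then takes $O((1+m^3)\log N)$ one-bit projections per bucket. For large $k$, choosing $N\asymp\sqrt k$ and $M\asymp\log k\,(\log\log k)^3$ gives error $O(1/k)$ with $s=O(M)$. Such codes oscillate up to order $\sqrt k$ times, unlike those of~\cite{LMS}.

\section{Future Work}\label{sec_future}

Our constants are not optimized, and we have run no experiments. It would be useful to compute leading variance factors, as~\cite{LMS} does for Gaussian projections, and to learn whether one pilot per bucket is enough on real data. We also leave open the best dependence of $s$ on a small failure probability, and the best error when all thresholds must be zero.

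\section{Conclusion}\label{sec_concl}

The best worst-case error of coded sparse projections is $\Theta(1/k+1/(Ls)^2)$. The finding of~\cite{LMS} that a few bits suffice thus extends to about $\sqrt k$ nonzeros per coordinate, and fails for sparser matrices. Reaching this limit requires changing both the matrix and the estimator. With a well-conditioned matrix or a collision estimator, a constant number of bits gives error $O(1/k)$ only when $s=\Omega(k)$.

\appendix

\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

Choose distinct coordinates $i,i'$ uniformly at random, a uniform unit vector $\zeta$ supported on the other coordinates, and $\theta\sim uniform(0,1)$. Put
\begin{align}\notag
u=(e_i\cos\theta+e_{i'}\sin\theta+\zeta)/\sqrt2,\qquad v=e_{i'},\qquad\rho=\sin\theta/\sqrt2 .
\end{align}
We fix the seed, reveal $i,i'$ to the estimator, and bound its Bayes risk. Zero columns of $\mathbf R$ may be discarded. Let $r_i$ be row $i$ of $\mathbf R$. After rescaling the thresholds, the codes are applied to $a(\theta)+\zeta\mathbf R$, where $a(\theta)=r_i\cos\theta+r_{i'}\sin\theta$.

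Diaconis and Freedman~\cite{DF} proved that, for $k\le d-4$, the first $k$ coordinates of a uniform unit vector in $\mathbb R^d$ are within total variation distance $2(k+3)/(d-k-3)$ of $N(0,I_k/d)$. Take $d=D-2$. By rotation invariance, replacing $\zeta$ with $N(0,I_d/d)$ changes the law of $\zeta\mathbf R$ by less than $0.01$. Let $P_\theta$ be the law of $h(u)$, given $i,i'$, after this replacement. For $0<\delta\le1/2$, define
\begin{align}\notag
\Delta(\delta)=\E\,\TV(P_\vartheta,P_{\vartheta+\delta}),\qquad\vartheta\sim uniform(0,1/2),
\end{align}
where the expectation also averages over $i,i'$.

Suppose $\Delta(\delta)\le1/2$. The similarities at $\vartheta$ and $\vartheta+\delta$ differ by at least $\delta/3$. When a fair coin selects one of these two parameters, any estimator errs by at least $\delta/6$ with probability at least $(1-0.52)/2$. The selected parameter has density at most $2$ on $[0,1]$. The Bayes risk under the original prior is therefore at least $\delta^2/300$. We now give three values of $\delta$ with $\Delta(\delta)\le1/2$.\\

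\noindent\textbf{(a) Counting crossings.}\ Use the same noise for both parameters. Only the coordinates of $a(\theta)$ in the support of $r_i$ or $r_{i'}$ depend on $\theta$, and on average there are at most $2s$ of them. Each takes any given value at most twice on $[0,1]$. So on average the code is locally constant in $\theta$ outside at most $4sL$ points. Each point lies in $[\vartheta,\vartheta+\delta]$ with probability at most $2\delta$. Hence $\Delta(\delta)\le8sL\delta$, and we may take $\delta=1/(16sL)$.\\

\noindent\textbf{(b) A Gaussian shift.}\ Let $A=\mathbf R^\top\mathbf R$ and $\mu_i=r_iA^+r_i^\top$, where $A^+$ is the pseudoinverse. Then $\sum_i\mu_i\le k$ and $r_i^\top r_i\preceq\mu_iA$. By Markov's inequality, the event $F=\{\mu_i+\mu_{i'}\le20k/D\}$ has probability at least $0.9$. On $F$, the covariance matrix of the noise is
\begin{align}\label{eqn_noise}
\frac{A-r_i^\top r_i-r_{i'}^\top r_{i'}}{D-2}\ \succeq\ \frac A{2D}.
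\end{align}
The shift $w=a(\vartheta+\delta)-a(\vartheta)$ lies in the range of $A$, and $wA^+w^\top\le\delta^2(\mu_i+\mu_{i'})$. The total variation distance between two shifts of a Gaussian is at most half their Mahalanobis distance. Thus $\Delta(\delta)\le0.1+\delta\sqrt{10k}$, and we may take $\delta=1/(8\sqrt k)$.\\

\noindent\textbf{(c) Independent noise.}\ Suppose $\lambda=\lambda(\mathbf R)>0$, and put $\sigma_j^2=\lambda A_{jj}/(2D)$. On $F$, (\ref{eqn_noise}) lets us write the noise as $N(0,\diag(\sigma_j^2))$ plus an independent Gaussian vector. Reveal the latter. This only shifts the thresholds, and it makes the $k$ code values independent.

The Fisher information about $\theta$ is now $I(\theta)=\sum_ja_j'(\theta)^2I_j(a_j(\theta))$, with $I_j$ as in Lemma~\ref{lem_fisher}. We have $|a_j'|\le|r_{ij}|+|r_{i'j}|$, and a nonconstant $a_j$ is at most two-to-one on $[0,1]$. A change of variables gives
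\begin{align}\notag
\int_0^1I(\theta)\,d\theta\le8L\sum_j\frac{|r_{ij}|+|r_{i'j}|}{\sigma_j}.
\end{align}
By the Cauchy--Schwarz inequality over the nonzero entries of $\mathbf R$,
\begin{align}\notag
\E\sum_j\frac{|r_{ij}|}{\sigma_j}\le\sqrt s\,\Big(\sum_j\frac{A_{jj}}{D\sigma_j^2}\Big)^{1/2}\le\sqrt{2ks/\lambda}.
\end{align}
The conditional laws $p_\theta$ of the code satisfy
\begin{align}\notag
\TV(p_\vartheta,p_{\vartheta+\delta})^2\le\big\|\sqrt{p_\vartheta}-\sqrt{p_{\vartheta+\delta}}\big\|_2^2\le\frac\delta4\int_\vartheta^{\vartheta+\delta}I(\theta)\,d\theta .
\end{align}
The average of the right side over $\vartheta$ is at most $\frac{\delta^2}2\int_0^1I$. Therefore $\Delta(\delta)\le0.1+\big(12\delta^2L\sqrt{ks/\lambda}\big)^{1/2}$, and we may take $\delta^2=\sqrt\lambda/(75L\sqrt{ks})$.\\

The prior does not depend on the seed. Taking the mean of the three bounds and averaging over the seed proves the theorem.

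\section{Proof of Theorem~\ref{thm_wc}}\label{app_wc}

Here and below, we use Khintchine's inequality: for fixed $p$, a sum $\sum_i\xi_ia_i$ with independent uniform signs has $L^p$ norm $O(\|a\|)$. A scheme with fewer than $k$ columns is padded with zero columns.

Take count-sketches $(x_B),(y_B)$ of $u,v$ with $n\le N^2$ buckets. Suppose that, given the hash and signs of this sketch, we have independent unbiased estimates $\hat x,\hat y$ with
\begin{align}\label{eqn_unit}
\mathrm{Cov}(\hat x)\preceq\frac Cn\,\diag\big((1+|x_B|)^4\big),
\end{align}
and likewise for $\hat y$. Averaging over the signs, the Cauchy--Schwarz and Khintchine inequalities give $\E[(1+|x_B|)^4y_B^2]\lesssim\|v_B\|^2$ and $\E[(1+|x_B|)^4(1+|y_B|)^4]\lesssim1$. By Lemma~\ref{lem_ip} and (\ref{eqn_var0}), $\langle\hat x,\hat y\rangle$ is then unbiased for $\rho$ with variance $O(1/n)$.\\

\noindent\textbf{Bounded $s$.}\ If $L\ge8$, let $N=L/8$ and $n=\min\{k,N^2\}$. For each bucket, put the $4N\le L-1$ thresholds of two independent copies of $Q_N$ on its single projection. Use the first copy for $\hat x$ and the second for $\hat y$. Lemma~\ref{lem_Q} gives (\ref{eqn_unit}), so $\Err\lesssim1/k+1/L^2$. If $L\le4$, the estimator $0$ satisfies the same bound. This scheme has one nonzero per row and $\lambda=1$. It proves both Theorem~\ref{thm_wc} and Theorem~\ref{thm_pilot} when $s$ is at most an absolute constant.\\

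\noindent\textbf{General $s$.}\ Split the $2N$ terms of (\ref{eqn_Q}) into $T=\lceil2N/(L-1)\rceil$ fixed groups of size at most $L-1$. This writes $Q_N=\sum_{t=1}^T\varphi_t$ with each $\varphi_t$ nondecreasing. Let $\nu^{(1)},\dots,\nu^{(T)}$ be further independent count-sketches of $u$ with $n$ buckets. Code the projection $x_B+\nu_B^{(t)}$ with the thresholds of group $t$, and put
\begin{align}\notag
\hat x_B=\sum_{t=1}^T\varphi_t\big(x_B+\nu_B^{(t)}\big),
\end{align}
using an independent offset $q$ for each bucket. Obtain $\hat y$ from a second, independent set of offsets and auxiliary sketches. This unit has $2Tn$ columns and at most $4T$ nonzeros per row.

We verify (\ref{eqn_unit}). For fixed $B$, the $\nu_B^{(t)}$ are i.i.d.\ copies of a variable $\nu$ with $\E\nu=0$, $\E\nu^2=1/n$ and $\E\nu^4\le3$. Hence $\E[\hat x_B\mid q]=\E_\nu Q_N(x_B+\nu)$. By Lemma~\ref{lem_Q}, this has mean $x_B$ and lies within $O((1+|x_B|)^2/N)$ of $x_B$. The increments of the $\varphi_t$ over a common interval have the same sign, so
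\begin{align}\notag
\Var(\hat x_B\mid q)\le\sum_t\E_\nu\big(\varphi_t(x_B+\nu)-\varphi_t(x_B)\big)^2\le\E_\nu\big(Q_N(x_B+\nu)-Q_N(x_B)\big)^2\lesssim\frac{(1+|x_B|)^4}n .
\end{align}
It follows that $\Var(\hat x_B)\lesssim(1+|x_B|)^4/n$.

Now let $B\ne B'$. Given the auxiliary hashes, $\hat x_B$ and $\hat x_{B'}$ are independent. The conditional mean of $\hat x_B$ is a function of the independent indicators $1\{\text{hash }t\text{ sends }i\text{ to }B\}$. Each has correlation $-1/(n-1)$ with its counterpart for $B'$. Expand both conditional means in products of standardized indicators. Products over different index sets are orthogonal, and products over the same set $S\neq\emptyset$ have correlation $(-1/(n-1))^{|S|}$. Thus $|\mathrm{Corr}(\hat x_B,\hat x_{B'})|\le1/(n-1)$, and $\mathrm{Cov}(\hat x)\preceq2\,\diag(\Var(\hat x_B))$. This proves (\ref{eqn_unit}).

For $s\ge64$, take $N=\lfloor\min\{\sqrt{k/s},\,Ls/64\}\rfloor\ge1$ and $n=N^2$. Then $T\le4N/L+1\le s/4$. Average $\lfloor s/(4T)\rfloor$ independent units. There are at most $s$ nonzeros per row and at most $ns/2\le k$ columns, and
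\begin{align}\notag
\Err\lesssim\frac T{sN^2}\lesssim\frac1{LsN}+\frac1{sN^2}\lesssim\frac1k+\frac1{L\sqrt{ks}}+\frac1{(Ls)^2}.
\end{align}
Finally, the rows of $\mathbf R$ are i.i.d. Apart from the padding, their second moment matrix is block diagonal with blocks $(I+\mathbf 1\mathbf 1^\top)/n$ of size $2T$. By the law of large numbers, $\lambda(\mathbf R)\to1/2$ as $D\to\infty$.

\section{Proof of Lemma~\ref{lem_bucket}}\label{app_bucket}

\noindent\textbf{The coding randomness.}\ Fix the buckets and signs. This fixes $x_j,z,\epsilon_j,\ell_j$ and $c_j$. We may suppose that offsets are drawn for every $j$, independently of the ordering, whether or not they are used. Put $d_j=x_j-\epsilon_jz$. From (\ref{eqn_xhat}),
\begin{align}\label{eqn_dec}
&\hat x_j-x_j=(w_j-1)d_j+w_jg_j+f_j,\qquad\text{where}\\\notag
&g_j=\hat r_j-(x_j-c_j),\qquad f_j=(1-w_j)\epsilon_j(\hat z-z)+w_j(\hat c_j-c_j).
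\end{align}
We have $\E w_j=1$ and $\E w_j^2=2^{\ell_j}$. The weights are independent of the offsets, so all three terms in (\ref{eqn_dec}) have mean zero. We bound their covariance matrices in turn.

If $M=1$, the first term vanishes. Otherwise, let $K_{jj'}=2^{\min(\ell_j,\ell_{j'})}-1$. For $j\ne j'$ with $\ell_j\ge\ell_{j'}$,
\begin{align}\notag
\Prob\big(j\in J_{\ell_j},\,j'\in J_{\ell_{j'}}\big)=2^{-\ell_j}\,\frac{M2^{-\ell_{j'}}-1}{M-1},\qquad\text{so}\qquad\mathrm{Cov}(w_j,w_{j'})=-\frac{K_{jj'}}{M-1}.
\end{align}
The matrix $K$ is positive semidefinite, being the Gram matrix of the indicators of the intervals $[1,2^{\ell_j}]$. Since $\Var(w_j)=K_{jj}$ and $2^{\ell_j}\le M$,
\begin{align}\notag
\mathrm{Cov}(w)=\frac{M\,\diag(K)-K}{M-1}\preceq\diag(2^{\ell_j}).
\end{align}
So the first term has covariance $\preceq\diag(2^{\ell_j}d_j^2)$.

The $g_j$ are independent and centered, with $\E g_j^2\le4^{\ell_j}/n$. So the second term has covariance $\preceq\diag(8^{\ell_j}/n)$.

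For the third term, we claim that $|c_j|\le2|x_j|$. This is clear if $c_j=0$ or $\ell_j=m$. Otherwise the zero candidate was rejected, so $|x_j-c_j|\le W_{\ell_j}<|x_j|$. Lemma~\ref{lem_Q} now gives $\E f_j^2\lesssim8^{\ell_j}(1+|z|+|x_j|)^4/N^2$. By Cauchy--Schwarz, $\mathrm{Cov}(f)\preceq M\,\diag(\E f_j^2)$, and $M/N^2\le1/n$ by (\ref{eqn_par}).

The covariance of a sum of three vectors is at most three times the sum of their covariances. We may therefore take
\begin{align}\label{eqn_gamma}
\gamma_j=C\Big(2^{\ell_j}d_j^2+\frac{8^{\ell_j}}n(1+|z|+|x_j|)^4\Big).
\end{align}

\noindent\textbf{The signs.}\ Let $x_j'$ and $z'$ be the sums $x_j$ and $z$ with the largest entry of $u_B$ omitted. Then $|d_j|=\big||x_j|-|z|\big|\le|x_j'|+|z'|$. By Khintchine's inequality,
\begin{align}\label{eqn_mom}
\E d_j^8\lesssim\tau_1^4,\qquad\E(1+|z|+|x_j|)^{16}\lesssim1 .
\end{align}

Next consider the two largest entries of $u_B$, adding zero entries if necessary. Say that a pilot \emph{matches} $x_j$ if its two signs at these entries equal those of $x_j$ up to a common factor $\pm1$. Pilots match independently with probability $1/2$.

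Condition on all the signs at these two entries, and suppose that some pilot of level $\ell$ matches. The first one yields a candidate $c$ such that both entries cancel in $x_j-c$. This difference is a sum of independent signs whose squared coefficients add up to $2\tau_2$. By Hoeffding's inequality, for $\ell<m$,
\begin{align}\notag
\Prob(\ell_j>\ell)\le2^{-(\ell+1)^2}+2e^{-W_\ell^2/(4\tau_2)}=2^{-(\ell+1)^2}+2e^{-4^{\ell-1}/\kappa^2},
\end{align}
where the exponential is zero if $\kappa=0$. Splitting the following sum at $2^\ell=1+\kappa$ gives
\begin{align}\label{eqn_level}
\E\,2^{12\ell_j}\le1+\sum_{\ell<m}2^{12(\ell+1)}\,\Prob(\ell_j>\ell)\lesssim(1+\kappa)^{12}.
\end{align}
Apply Cauchy--Schwarz to the square of each term of (\ref{eqn_gamma}), using (\ref{eqn_mom}) and (\ref{eqn_level}). We obtain
\begin{align}\notag
\E\gamma_j^2\lesssim(1+\kappa)^2\tau_1^2+(1+\kappa)^6/n^2\le\Gamma(u_B)^2 .
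\end{align}

\section{Proof of Lemma~\ref{lem_hash}}\label{app_hash}

For a set $S$ of coordinates, let $\Pi_r(S)$ be the sum of $u_{i_1}^2\cdots u_{i_r}^2$ over ordered $r$-tuples of distinct elements of $S$. Define $\tau_r(S)$ as for a bucket. Summing over one index at a time, starting from the last, gives
\begin{align}\notag
\Pi_1=\tau_0,\qquad\Pi_2\ge\tau_0\tau_1,\qquad\Pi_3\ge\tau_0\tau_1\tau_2 .
\end{align}
For each bucket, $\E\,\Pi_r(B)\le n^{-r}$. Since $\tau_2\le\tau_1\le\tau_0$,
\begin{align}\notag
\Gamma(u_B)^2\lesssim(1+n\tau_2)\tau_1^2+\frac{1+n^3\tau_2^3}{n^2}\lesssim\frac1{n^2}+\Pi_2(B)+n\,\Pi_3(B).
\end{align}
The expectation is $O(n^{-2})$, and summing over the $n$ buckets proves the first bound.

For the second, let $B(i)$ be the bucket containing $i$, so that $\sum_B\Gamma(u_B)\|v_B\|^2=\sum_iv_i^2\,\Gamma(u_{B(i)})$. Fix $i$ and let $S=B(i)\setminus\{i\}$. The quantities $\tau_1,\tau_2$ of $B(i)$ satisfy $\tau_1\le\tau_0(S)$ and $\tau_2\le\tau_1(S)$. Hence
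\begin{align}\notag
\Gamma(u_{B(i)})\lesssim(1+\kappa^2)\tau_1+\frac{1+\kappa^4}n\lesssim\frac1n+\tau_1+n\tau_1\tau_2\le\frac1n+\Pi_1(S)+n\,\Pi_2(S).
\end{align}
Each coordinate other than $i$ lies in $S$ independently with probability $1/n$. So the right side has expectation at most $3/n$, and the second bound follows from $\sum_iv_i^2=1$.

\section{Proof of Theorem~\ref{thm_pilot}}\label{app_pilot}

\noindent\textbf{The variance.}\ Given the buckets and signs, $\hat x$ and $\hat y$ are independent, and so are the estimates for different buckets. By Lemmas~\ref{lem_ip} and~\ref{lem_bucket}, $\hat\rho$ has conditional mean $\tilde\rho$ and conditional variance at most
\begin{align}\notag
\frac1{M^2}\sum_B\sum_{j=1}^M\Big(\gamma_{B,j}(u)\,y_{B,j}^2+\gamma_{B,j}(v)\,x_{B,j}^2+\gamma_{B,j}(u)\,\gamma_{B,j}(v)\Big).
\end{align}
By the Cauchy--Schwarz and Khintchine inequalities, the average of this over the signs is
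\begin{align}\notag
\lesssim\frac1M\sum_B\Big(\Gamma(u_B)\|v_B\|^2+\Gamma(v_B)\|u_B\|^2+\Gamma(u_B)^2+\Gamma(v_B)^2\Big).
\end{align}
Lemma~\ref{lem_hash} and (\ref{eqn_var0}) now give $\E\hat\rho=\rho$ and $\Var(\hat\rho)\lesssim1/(nM)$.\\

\noindent\textbf{The cost.}\ Since $\sum_{\ell\ge0}(\ell+1)^22^{-\ell}=12$, items 1 and 3 make $O(M)$ comparisons per bucket. We give each its own column. Item 2 makes at most $28N$ comparisons, on $O(1+m^3)=O(M)$ distinct linear forms.

Any $L-1$ comparisons of the same linear form fit in one column, because the sum of their indicators is a nondecreasing code that determines each of them. So the two records together use $O(M+N/L)$ columns per bucket. With $N=ML$, this is at most $C_0M$ for an absolute constant $C_0$. Every column is supported in one bucket and has entries in $\{0,\pm1,\pm2\}$. Thus $\mathbf R$ has at most $C_0M$ nonzeros per row and at most $C_0nM$ columns.\\

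\noindent\textbf{The parameters.}\ The case $s<C_0$ was settled in Appendix~\ref{app_wc}. Otherwise, let $M$ be the largest power of two not exceeding $s/C_0$, and put
\begin{align}\notag
N=ML,\qquad n=\min\big\{\lfloor k/(C_0M)\rfloor,\ N^2/M\big\}\ge1 .
\end{align}
Then (\ref{eqn_par}) and both budgets hold, and $1/(nM)\lesssim1/k+1/(Ls)^2$.

\section{Proof of Theorem~\ref{thm_coll}}\label{app_coll}

We use two results on two-party communication with shared randomness.
\begin{itemize}
\item \emph{Gap-Hamming}~\cite{CR}. Suppose the parties hold $\alpha,\beta\in\{\pm1\}^t$ with $|\langle\alpha,\beta\rangle|\ge2\sqrt t$. Finding the sign of $\langle\alpha,\beta\rangle$ with error probability at most $1/3$ takes $\Omega(t)$ bits.
\item \emph{Set intersection}~\cite{BCKWY}. Suppose each party holds a set of size at most $r$ in a finite universe. They can find the intersection exactly, with error probability at most $0.1$, using $O(r)$ bits.
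\end{itemize}
Let $t=Cs$ for a large integer $C$, and suppose that $\Err\le1/(1000t)$. Given a Gap-Hamming instance, the parties share the seed and form the unit vectors
\begin{align}\notag
u=\big(1,\ \alpha/\sqrt t,\ 0,\dots,0\big)/\sqrt2,\qquad v=\big(1,\ \beta/\sqrt t,\ 0,\dots,0\big)/\sqrt2 .
\end{align}
Then $\rho=\frac12+\frac{\langle\alpha,\beta\rangle}{2t}$ and $\langle u,e_1\rangle=\langle v,e_1\rangle=1/\sqrt2$. By Markov's inequality, with probability at least $0.97$ we have
\begin{align}\label{eqn_good}
|\hat\rho(u,v)-\rho|<1/\sqrt t,\qquad\hat\rho(e_1,e_2)<1/3<\min\{\hat\rho(u,e_1),\ \hat\rho(v,e_1)\}.
\end{align}

Let $H$ denote the Hamming distance between codes. The vectors $e_1\mathbf R$ and $e_2\mathbf R$ differ in at most $2s$ positions, so $H(e_1,e_2)\le2s$. A collision estimator is nonincreasing in $H$. Hence (\ref{eqn_good}) implies $H(u,e_1)\le2s$ and $H(v,e_1)\le2s$. Define
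\begin{align}\notag
S_u=\{j:h(u)_j\ne h(e_1)_j\},\qquad S_u^*=\{(j,h(u)_j):j\in S_u\},
\end{align}
and likewise for $v$. Checking each position gives
\begin{align}\notag
H(u,v)=|S_u|+|S_v|-|S_u\cap S_v|-|S_u^*\cap S_v^*| .
\end{align}
The parties abort if either set has more than $2s$ elements. Otherwise they exchange the sizes and run the intersection protocol twice. This gives them $H(u,v)$, and hence $\hat\rho(u,v)$, which they compare with $1/2$.

The protocol solves Gap-Hamming with error probability at most $0.23$. It uses $O(s)$ bits, with a constant independent of $C$. For large $C$ this contradicts the $\Omega(t)$ bound. Therefore $\Err>1/(1000Cs)$.

\end{document}
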